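# Which Spikes Can Be Resolved? A Contiguity Dichotomy for the Spiked Mixture Model in High-dimensional Regimes

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the spiked mixture model (SMM), each noisy observation carries one of $K$ signals, or spikes. The outlier eigenvalues of its covariance matrix are known, but they do not determine which spikes the data can reveal. We answer this question for unrestricted tests, when the number and strengths of the spikes are fixed, their common orientation is uniformly random, the noise is standard Gaussian, and dimension and sample size grow proportionally. A finite-dimensional variational problem assigns to each SMM a reduced SMM, in which some spikes are deleted and groups of others are merged into their centroids. Outside finitely many signal levels, two models are mutually contiguous if their reductions agree up to rotation, and can be told apart with vanishing error otherwise. This dichotomy holds below and above the spectral threshold, and for every latent law that is a finite Gaussian mixture. For the SMM, it shows that the eigenvalue thresholds after the first are never information-theoretically sharp. For almost every choice of positively correlated spikes, one outlier suffices to resolve them all. For two equally likely and equally strong spikes, we obtain the exact resolution limit in closed form.

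## I. Introduction

In imaging mass spectrometry and hyperspectral imaging, an experiment produces many noisy spectra, each dominated by one of a few underlying signatures. The spiked mixture model was introduced for such data [2]. An experimenter needs to know how many signatures the data can support, and whether two similar ones can be told apart.

Delacour and Van de Plas [1] determined what the extreme eigenvalues show. If the ratio of dimension to sample size tends to $\gamma$, the sample covariance has one outlier for each eigenvalue of a $K\times K$ matrix $\mathbf L$ that exceeds $\sqrt\gamma$. This extends the Baik–Ben Arous–Péché transition [3]. They also noted that correlated spikes are easier to detect together and harder to recognize individually.

Eigenvalues cannot settle the second issue. Their limits are those of a Gaussian model with the same covariance, so they ignore that each observation carries only one spike. To prove that two spikes cannot be resolved, one must compare the data with a model in which they have been merged. When the merged spike is strong, both hypotheses contain a recoverable signal, and neither has a product density. The usual second moment computation is then unavailable.

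We carry out this comparison for all models with fixed parameters, outside finitely many signal levels. The main result says that *the part of the signal that cannot be estimated cannot be reliably detected, even in the presence of a part that can.*

Section II states the results and illustrates them. Section III proves the dichotomy, with supporting estimates in Appendices A and B. Appendix C derives the consequences for the SMM.

### A. Related Works

The contiguity theorems for spiked matrices in [4]–[9] take pure noise as one of the two hypotheses. So does the work of Mossel, Sly and Sohn [10] on sparse graphs, from which we take the idea of truncating a second moment by using the impossibility of estimation. Testing between two planted models was studied for low-degree polynomials in [11], with sharp thresholds in [12]. Our results concern all tests. We know of no earlier classification of non-Gaussian spiked models up to contiguity above the recovery threshold.

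The limiting mutual information of low-rank models was predicted in [13] and proved in [14]–[16]. We use it as an input. It determines log-likelihoods up to $o(n)$, whereas contiguity requires control up to $O(1)$.

Conde Mendes et al. [17] showed that a visible latent factor can expose a second one that depends on it nonlinearly. This is the mechanism behind Theorem II.2(c). Troiani et al. [18] describe a related hierarchy of subspaces learned by message passing.

### B. Notation

- $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ are the Euclidean or Frobenius norm and inner product. The semidefinite order is $\preceq$, and $P_{\mathcal A}$ is the projector on a subspace $\mathcal A$.
- $P\triangleleft P'$ (contiguity) means that $P'(E_n)\to0$ implies $P(E_n)\to0$.
- Two sequences of laws are *singular* if some test between them has both error probabilities tending to zero.
- An event holds *with overwhelming probability* (w.o.p.) if it fails with probability at most $e^{-cn}$, for some $c>0$ and all large $n$.

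## II. The Spiked Mixture Model and Its Resolvable Part

We observe the matrix $Y\in\mathbb R^{n\times d}$ with rows

$$y_i=\sqrt t\,Ox_i+\varepsilon_i,\qquad x_i\sim\mu,\quad \varepsilon_i\sim\mathcal N(0,I_d). \tag{1}$$

Here $t>0$ is the signal level, $O$ is a uniformly random $d\times r$ matrix with orthonormal columns, and all variables are independent. We fix $r$ and $\mu$, and let $d/n\to\gamma\in(0,\infty)$. The law of $Y$ is $P_{\mu,t}$.

We call $\mu$ *admissible* if it is a finite mixture of possibly degenerate Gaussian laws on $\mathbb R^r$, and $\Sigma=\mathbb E\,xx^{\mathsf T}$ is nonsingular. This includes linear multi-spike models, Gaussian location mixtures, and pure noise ($r=0$). Two laws are *isometric* if a linear isometry maps one onto the other.

The SMM is the case

$$x=\alpha w_k\ \text{ with probability }\pi_k>0,\qquad \alpha\sim\mathcal N(0,1),\qquad w_k\cdot w_l=\theta_{k,l}\sqrt{\beta_k\beta_l},$$

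where $w_1,\dots,w_K$ span $\mathbb R^r$. The spikes $Ow_k$ have strengths $\beta_k$ and correlations $\theta_{k,l}$. We allow a subpopulation with $w_k=0$. The eigenvalues of $\Sigma$ are the nonzero eigenvalues of the matrix $\mathbf L_{k,l}=\theta_{k,l}\sqrt{\pi_k\pi_l\beta_k\beta_l}$ of [1].

For $Q\succeq0$, let $T_Q=Q^{1/2}x+g$ with $g\sim\mathcal N(0,I_r)$. Let $\psi(Q)$ be the Kullback–Leibler divergence of the law of $T_Q$ from that of $g$. Define

$$\mathcal F_t(Q)=\psi(tQ)+\frac\gamma2\big(\operatorname{Tr}Q+\log\det(I-Q)\big),\qquad 0\preceq Q\prec I. \tag{2}$$

By Lemma III.2, $\mathcal F_t$ has a largest maximizer $Q(t)$, which is nondecreasing in $t$. Its range $R(t)$ is the *resolvable subspace*. There are at most $r$ *critical levels*, at which $R(t-)\ne R(t+)$. We write $\mu_R$ for the law of $P_Rx$, and call $\mu_{R(t)}$ the *reduction* of $\mu$.

**Theorem II.1 (Contiguity dichotomy).** *Let $\mu,\nu$ be admissible, with resolvable subspaces $R$ and $R'$, and let $t>0$.*

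- *(a) $P_{\mu,t}$ and $P_{\mu_{R(t+)},t}$ are mutually contiguous.*
- *(b) If $\mu_{R(t-)}$ and $\nu_{R'(t-)}$ are not isometric, then $P_{\mu,t}$ and $P_{\nu,t}$ are singular.*

*Hence, if $t$ is critical for neither law, the two models are mutually contiguous when their reductions are isometric, and singular otherwise.*

A test can be averaged over rotations, so (b) also holds for every deterministic orientation $O$. For the SMM, the reduction has a concrete form.

**Theorem II.2 (Merging of spikes).** *Let $\mu$ be an SMM.*

- *(a) Its reduction is an SMM obtained as follows. Some spikes are replaced by zero. The others are split into groups and, after changes of sign, each is replaced by the $\pi$-weighted centroid of its group.*
- *(b) The eigenspace of an eigenvalue $\lambda$ of $\Sigma$ lies in $R(t)$ whenever $t\lambda>\sqrt\gamma$. If $\lambda<\lambda_1(\mathbf L)$, it already lies in $R(t)$ for some $t$ with $t\lambda<\sqrt\gamma$.*
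- *(c) Suppose that $t\lambda_1(\mathbf L)>\sqrt\gamma$, and that for a top eigenvector $e$ of $\mathbf L$ the numbers $e_k^2/\pi_k$ are nonzero and distinct. Then $R(t)=\mathbb R^r$. The condition on $e$ holds for Lebesgue-almost all parameters with positive correlations.*

At a noncritical level, let $K_*$ be the number of distinct nonzero spikes of the reduction, up to sign. Every fixed SMM with fewer than $K_*$ spikes can be rejected with vanishing error. Conversely, any estimator of the number of spikes that is consistent under the reduced model returns $K_*$ under the true model, with probability tending to one.

**Theorem II.3 (Resolution limit for two spikes).** *Let $K=2$, $\pi_1=\pi_2=\frac12$, $\beta_1=\beta_2=\beta>0$, $\theta_{1,2}=\theta\in[0,1)$ and $t=1$. Set*

$$\lambda_1=\frac{\beta(1+\theta)}2,\qquad \lambda_2=\frac{\beta(1-\theta)}2,\qquad m=\frac{(\lambda_1^2-\gamma)_+}{\lambda_1^2+\lambda_1}.$$

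- *If $\lambda_1^2<\gamma$, the model is mutually contiguous with pure noise.*
- *If $\lambda_1^2>\gamma$ and $\lambda_2^2(1+2m^2)<\gamma$, it is mutually contiguous with the single-spike model of strength $\lambda_1$, and singular to pure noise.*
- *If $\lambda_2^2(1+2m^2)>\gamma$, it is singular to every model (1) with Gaussian latent law, including every single-spike model.*

A second outlier requires $\lambda_2^2>\gamma$. The additional factor $1+2m^2$ approaches $3$ for strong spikes, so resolving them takes about one third of the samples needed to see two outliers.

We illustrate the results at $\gamma=0.5$ and $t=1$. The second row uses the strengths and probabilities of the experiment in [1], for which Theorem II.2(c) applies at every $\theta\in(0,1)$.

| $(\beta_1,\beta_2)$ | $(\pi_1,\pi_2)$ | Second outlier lost at | Resolution lost at |
|---|---|---|---|
| $(5,5)$ | $(0.5,0.5)$ | $\theta\approx0.72$ | $\theta\approx0.81$ |
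| $(4,5)$ | $(0.4,0.6)$ | $\theta\approx0.65$ | no $\theta\in(0,1)$ |

## III. Decomposition of the Likelihood Ratio & Proof of the Dichotomy

### A. Prelude (Gaussian loadings and the limiting likelihood)

Except in Section III-E, we replace $O$ by $V/\sqrt d$, where $V\in\mathbb R^{d\times r}$ has independent standard Gaussian entries. Then $V/\sqrt d=OJ$, with $J=I+O_P(d^{-1/2})$ independent of $O$. Given $O$, $J$ and the mixture labels, the rows in the two versions are independent Gaussians. Their means and covariances differ by $O(d^{-1/2})$, inside a subspace of dimension $r$. Both $\chi^2$-divergences are therefore bounded when $\sqrt d\,\|J-I\|$ is bounded, so the two versions are mutually contiguous.

Let $X$ have rows $x_i$, and put

$$F(Q)=\mathbb E\big[\mathbb E(x|T_Q)\,\mathbb E(x|T_Q)^{\mathsf T}\big],\qquad C=\operatorname{Cov}(x|T_Q).$$

We use the standard identities $\nabla\psi=F/2$ and $D^2\psi[\Delta,\Delta]=\frac12\mathbb E\operatorname{Tr}(\Delta C\Delta C)$ [19], and the following known limit.

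**Proposition III.1 ([14]–[16]).** *Let $\Lambda\succeq0$ and $s\ge0$, and let $\varphi:\mathbb R^r\to\mathbb R$ be bounded measurable or linear. Observe $Y$, and also $V\Lambda^{1/2}$ and $\sqrt s\,\varphi(X)=(\sqrt s\,\varphi(x_i))_i$ in independent standard Gaussian noise. Let $\Phi$ be the log-likelihood ratio of these data against pure noise. Then*

$$\frac{\mathbb E\Phi}n\to f(t,\Lambda,s):=\max_{0\preceq Q\prec I}\Big\{\psi_\varphi(tQ,s)+\frac\gamma2\big(\operatorname{Tr}\Lambda Q+\operatorname{Tr}Q+\log\det(I-Q)\big)\Big\}.$$

*Here $\psi_\varphi(Q,s)$ is the divergence of $(T_Q,\sqrt s\,\varphi(x)+g_0)$ from a standard Gaussian, with $g_0\sim\mathcal N(0,1)$ independent.*

This is [16, Theorem 1.1] for the $n+d$ rows $(x_i,\varphi(x_i),0)$ and $(0,0,V_j)$. The sample-side variables are eliminated by convex duality, and the infimum on the Gaussian side is explicit. The boundedness assumption in [16] is removed by truncation, since $\mathbb E\Phi/n$ is Lipschitz in the $L^2$ distance between normalized signals.

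The proof of Theorem II.1 rests on five facts.

1. The unresolved part of $x$ is conditionally centered and strictly subcritical (Section III-B).
2. The limits of estimation hold with overwhelming probability (Section III-B and Appendix A).
3. After finitely many feature directions are removed, two posterior samples behave like posterior samples of the reduced model (Section III-C and Appendix B).
4. A truncated second moment of the likelihood ratio is bounded, and the resulting contiguity can be reversed (Sections III-D and III-E).
5. Held-out observations identify the reduction (Section III-F).

### B. The resolvable subspace

**Lemma III.2.** *$\mathcal F_t$ has a largest maximizer $Q(t)$, which is nondecreasing in $t$. It is the only maximizer for all but countably many $t$. Every maximizer $Q$ satisfies, with $\Gamma=I-Q$ and $C=\operatorname{Cov}(x|T_{tQ})$,*

$$tF(tQ)=\gamma Q\Gamma^{-1},\qquad t^2\,\mathbb E\operatorname{Tr}(\Delta C\Delta C)\le\gamma\operatorname{Tr}(\Delta\Gamma^{-1}\Delta\Gamma^{-1})\quad(\Delta\succeq0). \tag{3}$$

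*If $x=(x_\parallel,x_\perp)$ is split along the range and kernel of $Q$, then $\mathbb E[x_\perp|x_\parallel]=0$.*

*Proof.* Put $G=tF(tQ)-\gamma Q\Gamma^{-1}=2\nabla\mathcal F_t(Q)$. Optimality gives $G\preceq0$ and $\operatorname{Tr}GQ=0$, so $G$ is supported on $\ker Q$. Its block there is a block of $tF\succeq0$. Hence $G=0$, and the inequality in (3) is the second-order condition.

The equality in (3) gives $\mathbb E[x_\perp|T_{tQ}]=0$. Gaussian convolution is injective on signed measures, so $\mathbb E[x_\perp|x_\parallel]=0$.

The function $f(t,\cdot,0)$ is convex. At almost every $\Lambda\succ0$ it is differentiable, and its maximizer $Q(t,\Lambda)$ is then unique. By convexity and the gradient identity at finite $n$,

$$u^{\mathsf T}Q(t,\Lambda)u=\lim d^{-1}\,\mathbb E\big\|\mathbb E[Vu\mid\text{data}]\big\|^2.$$

Thus $Q(t,\Lambda)$ is nondecreasing in both arguments. As $\Lambda\to0$, it converges to a maximizer $Q(t)$ of $\mathcal F_t$. Any maximizer $Q$ of $\mathcal F_t$ has $\operatorname{Tr}\Lambda Q\le\operatorname{Tr}\Lambda Q(t,\Lambda)$. Letting $\Lambda\to0$ with $\Lambda/\operatorname{Tr}\Lambda\to uu^{\mathsf T}$ gives $Q\preceq Q(t)$.

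Finally, $f(\cdot,0,0)$ is convex, hence differentiable outside a countable set. Where it is differentiable, all maximizers have the same value of $t\operatorname{Tr}QF(tQ)=\gamma\operatorname{Tr}Q^2(I-Q)^{-1}$. This expression is strictly increasing in $Q$, so $Q=Q(t)$. ∎

A *subspace estimator* is a random subspace of bounded dimension that is conditionally independent of $(X,V)$ given $Y$. The next lemma is proved in Appendix A.

**Lemma III.3.** *Let $t=1$, and suppose that the maximizer $Q$ is unique. Put $M=F(Q)$ and $r_1=\operatorname{rank}Q$, and let $\eta>0$.*

*(a) For all subspace estimators $\mathcal A\subset\mathbb R^n$ and $\mathcal B\subset\mathbb R^d$, and all bounded or linear $\varphi$, w.o.p.*

$$\tfrac1n\|P_{\mathcal A}\varphi(X)\|^2\le\mathbb E\big[\mathbb E(\varphi(x)|T_Q)^2\big]+\eta,\qquad \tfrac1dV^{\mathsf T}P_{\mathcal B}V\preceq Q+\eta I.$$

*(b) There is $\delta>0$ such that any prescribed $\lceil(1-\delta)n\rceil$ rows of $Y$, together with independent randomness, yield subspace estimators of dimension $r_1$ for which w.o.p.*

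$$\big\|\tfrac1nX^{\mathsf T}P_{\mathcal A}X-M\big\|+\big\|\tfrac1dV^{\mathsf T}P_{\mathcal B}V-Q\big\|\le\eta.$$

*Both parts remain valid if a bounded number of features is deleted.*

To prove Theorem II.1(a), choose $t<t_1<t_2$ with $R(t_1)=R(t_2)=R(t+)=:R$ and a unique maximizer at $t_1$. Until Section III-E we work at level $t_1$ and absorb $\sqrt{t_1}$ into $\mu$. We may assume $r_2:=r-r_1>0$.

The reduced model has the same unique maximizer. We now regard $Q$, $M$ and $\Gamma$ as matrices on $R$, where $M\succ0$ and $\Gamma^{-1}=I+M/\gamma$.

The matrix $C$ is block diagonal, with blocks $C_\parallel$ and $C_\perp=\mathbb E[x_\perp x_\perp^{\mathsf T}|T_Q]$. With $\tau=(t_1/t_2)^2<1$, for all $\Delta\succeq0$,

$$\mathbb E\operatorname{Tr}(\Delta C_\parallel\Delta C_\parallel)\le\gamma\operatorname{Tr}(\Delta\Gamma^{-1}\Delta\Gamma^{-1}),\qquad \mathbb E\operatorname{Tr}(\Delta C_\perp\Delta C_\perp)\le\tau\gamma\|\Delta\|^2. \tag{4}$$

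The first inequality is (3). The second follows from (3) at $t_2$ and Jensen's inequality, because the channel at $t_1$ is a noisier version of the channel at $t_2$.

### C. Two posterior samples

In Sections III-C, III-D and Appendix B, write $(x,h)$ for $(x_\parallel,x_\perp)$. Thus

$$Y=XV^{\mathsf T}/\sqrt d+HU^{\mathsf T}+W,$$

where $V$ has $r_1$ columns, and $U$ has $r_2$ columns with $\mathcal N(0,1/d)$ entries. The reduced model omits $HU^{\mathsf T}$. Let $p$ and $p_0$ be the densities of the full and reduced models, and let $\mathcal L=p/p_0$.

Put $c(x)=\mathbb E[hh^{\mathsf T}|x]$. Given $x$, the vector $h$ is a centered mixture of Gaussians with means $O(1+\|x\|)$ and bounded covariances. Hence

$$\mathbb E[e^{v\cdot h}|x]\le\exp\big(C_0(1+\|x\|)^2\|v\|^2\big). \tag{5}$$

Constants denoted $C_0$ depend only on the model and may change from line to line.

Given $Y$, draw $(X',H',V',U')$ independently from the posterior of the full model. Call the joint law $\mathbb P$. It is symmetric in the two samples. Choose an orthogonal matrix $[E,E^\circ]$, as a function of $(U,U')$, such that $E$ spans the $2r_2$ columns of $U$ and $U'$. Set

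$$Z=YE,\quad Y^\circ=YE^\circ,\quad a=E^{\mathsf T}U,\quad G=E^{\mathsf T}V,\quad V^\circ=E^{\circ\mathsf T}V,\quad A=XG^{\mathsf T}/\sqrt d+Ha^{\mathsf T},$$

and define $a',G',V'^\circ,A'$ in the same way. Neither sample has unresolved signal in $Y^\circ$.

Define a reference law $\mathbb Q$ as follows.

- Draw $(X,V^\circ,Y^\circ)$ from the reduced model with $d-2r_2$ features, and draw $(X',V'^\circ)$ from its posterior.
- Independently, draw $U,U',G,G'$ from their Gaussian priors.
- Draw the rows of $H$ and $H'$ independently from their conditional laws given the rows of $X$ and $X'$.

Let $\mathsf n$ denote a standard Gaussian density. By rotation invariance, $p_0(Y)=p_0(Y^\circ)\,\mathsf n(Z)\,\ell$, where $\mathsf n(Z)\ell$ is the conditional density of $Z$ in the reduced model. Bayes' formula and the identity $\mathsf n(Z-A)\mathsf n(Z-A')/\mathsf n(Z)=e^{\langle A,A'\rangle}\mathsf n(Z-A-A')$ give

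$$\mathcal L\,d\mathbb P=\ell^{-1}e^{\langle A,A'\rangle}\,\mathsf n(Z-A-A')\,dZ\,d\mathbb Q. \tag{6}$$

In the reduced model, the columns of $Z$ given $X$ are $\mathcal N(0,I+XX^{\mathsf T}/d)$. Their joint density is at least $\det(I+X^{\mathsf T}X/d)^{-r_2}\mathsf n(Z)$. Jensen's inequality yields

$$\ell^{-1}\le\mathcal D(Y^\circ):=\mathbb E_{\mathbb Q}\big[\det(I+X^{\mathsf T}X/d)^{r_2}\mid Y^\circ\big],\qquad \mathbb E_{\mathbb Q}\mathcal D^2\le C_0. \tag{7}$$

The loadings of either sample span a subspace estimator for the other. Lemma III.3(a), in the full model, therefore gives under $\mathbb P$

$$\rho^2:=\|G\|^2+\|G'\|^2+d\|a^{\mathsf T}a'\|^2=o_P(d),\qquad [a,a']^{\mathsf T}[a,a']=I+o_P(1). \tag{8}$$

**Lemma III.4 (Transfer).** *Extend $\mathbb Q$ to a law $\widetilde{\mathbb Q}$ by letting $Z$ be $Ha^{\mathsf T}+H'a'^{\mathsf T}$ plus independent standard Gaussian noise. An event of overwhelming $\widetilde{\mathbb Q}$-probability has $\mathbb P$-probability tending to one.*

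*Proof.* With $\mathbb P$-probability tending to one, we have $\mathcal L\ge1/n$, $\rho=o(\sqrt d)$, $\|a\|,\|a'\|\le C_0$, and $X,X',H,H',Z$ have norms at most $C_0\sqrt n$. On this event, (6) and (7) give $d\mathbb P\le e^{o(n)}\mathcal D\,d\widetilde{\mathbb Q}$. Apply the Cauchy–Schwarz inequality. ∎

Let $\mathcal C$ consist of $(Y^\circ,X,V^\circ,X',V'^\circ,U,U')$ and the independent randomness used by the estimators. The next lemma, proved in Appendix B, supplies substitutes for the posterior means of $X$ and $X'$ that do not depend on $Z$.

**Lemma III.5 (Centers).** *There are $\mathcal C$-measurable matrices $\bar X,\bar X'\in\mathbb R^{n\times r_1}$ and rank-$r_1$ projectors $P,P'$ on $\mathbb R^n$ with the following properties. The projector $P$ depends only on $U$, the restriction of $Y$ to the orthogonal complement of $U$, and the independent randomness. Under $\mathbb P$:*

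*(i) $\|(I-P)\bar X'\|=o_P(\sqrt n)$.*

*(ii) $\bar X^{\mathsf T}\bar X/n\to M$ and $\bar X^{\mathsf T}X/n\to M$ in probability, and $\sum_i\|\bar x_i\|^6\le C_0n$ with probability tending to one.*

*(iii) With $\xi_i=x_i-\bar x_i$, uniformly in $N\in\mathbb R^{r_1\times r_2}$ and $\Delta\in\mathbb R^{r_2\times r_2}$,*

$$\frac1d\sum_i\operatorname{Tr}\big(N^{\mathsf T}\xi_i\xi_i^{\mathsf T}N\,c(x_i')\big)\le\sqrt\tau\operatorname{Tr}(N^{\mathsf T}\Gamma^{-1}N)+o_P(1)\|N\|^2,$$

$$\frac1d\sum_i\operatorname{Tr}\big(\Delta^{\mathsf T}c(x_i)\Delta\,c(x_i')\big)\le(\tau+o_P(1))\|\Delta\|^2.$$

*All statements also hold with the two samples exchanged.*

### D. The truncated second moment

We show that $\mathcal L$ is tight under $\mathbb P$. The difficulty is the interaction in $\langle A,A'\rangle$ between the resolved part of one sample and the unresolved part of the other. We control it by subtracting the centers, which are almost orthogonal to $Z$.

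**Step 1: the truncation.** Fix $\delta>0$ with $(1+\delta)\sqrt\tau<1$, and then a small $\eta>0$. For a matrix $f$ with $n$ rows, put

$$\|f\|_*^2=\sum_i(1+\|x_i\|)^2\|f_i\|^2.$$

Let $D$ be the diagonal matrix with entries $\mathbf 1\{\|x_i\|\le K_1\}$. Let $\mathcal E$ be the event that the following conditions hold, together with their versions with the samples exchanged.

- (E1) We have $\rho\le\eta\sqrt d$ and $\|[a,a']^{\mathsf T}[a,a']-I\|\le\eta$. The rows of $X,H,\bar X$ have empirical sixth moments at most $C_0$. The errors in Lemma III.5(ii) and (iii) are at most $\eta$.
- (E2) $\|\bar X'-DP\bar X'\|_*\le\eta\sqrt d$.
- (E3) $\|G^{\mathsf T}a\|+\|PDZa\|\le K_0$.

Condition (E1) has probability tending to one. On it,

$$\|\bar X'-DP\bar X'\|_*^2\le(1+K_1)^2\|(I-P)\bar X'\|^2+C_0n/K_1^2,$$

so the same is true of (E2) for large fixed $K_1$.

For (E3), the matrix $G^{\mathsf T}a=V^{\mathsf T}U$ is tight, and

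$$Za=YU=XV^{\mathsf T}U/\sqrt d+HU^{\mathsf T}U+WU.$$

Given $X$ and $U$, the projector $P$ is independent of $(H,WU)$. Its rank is bounded, so (5) shows that $\|PDZa\|$ is tight. Thus $\liminf\mathbb P(\mathcal E)\to1$ as $K_0\to\infty$. It suffices to bound $\mathbb E_{\mathbb P}[\mathcal L\mathbf 1_{\mathcal E}]$ for each $K_0$.

**Step 2: subtracting the centers.** In (6), condition on $(\mathcal C,G,G')$, and assume that the conditions of $\mathcal E$ involving only these variables hold. Call a quantity *negligible* if its absolute value is at most $C_0(\eta\rho^2+K_0\rho+K_0^2)$.

Since $[a,a']$ is invertible, we can write

$$G^{\mathsf T}=Na'^{\mathsf T}+N_0a^{\mathsf T},\qquad G'^{\mathsf T}=N'a^{\mathsf T}+N_0'a'^{\mathsf T}.$$

By (E1) and (E3), $\|N\|^2\le\|G\|^2/(1-\eta)$ and $\|N_0\|\le C_0(K_0+\eta\rho)$, and likewise for $N',N_0'$. Put

$$b=\bar XN/\sqrt d,\qquad u=(X-\bar X)N/\sqrt d,\qquad B=ba'^{\mathsf T},$$

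and define $b'$, $u'$ and $B'=b'a^{\mathsf T}$ symmetrically.

Let $e=b'-DPb'$ when the inequality displayed in (E2) holds, and $e=0$ otherwise. Define $e'$ symmetrically. Then $\|e\|_*\le C_0\eta\rho$. On $\mathcal E$,

$$\big|\langle B',Z\rangle-\langle e,Za\rangle\big|=|\langle b',PDZa\rangle|\le C_0K_0\rho.$$

Together with the symmetric bound, this gives

$$\mathbf 1_{\mathcal E}\le\exp\big(C_0K_0\rho-\langle B+B',Z\rangle+\langle e,Za\rangle+\langle e',Za'\rangle\big). \tag{9}$$

Completing the square,

$$e^{\langle A,A'\rangle-\langle B+B',Z\rangle}\,\mathsf n(Z-A-A')=e^{\Xi}\,\mathsf n(\widetilde W),$$

where $\widetilde W=Z-A-A'+B+B'$ and

$$\Xi=\langle A-B,A'-B'\rangle-\langle B,A\rangle+\tfrac12\|B\|^2-\langle B',A'\rangle+\tfrac12\|B'\|^2.$$

We may therefore integrate over independent $H$, $H'$ and a standard Gaussian $\widetilde W$. We keep the moment conditions on $H,H'$ in (E1), and write $\mathbf 1_6$ for their indicator.

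**Step 3: the terms of the exponent.** We have

$$A-B=ua'^{\mathsf T}+(H+XN_0/\sqrt d)\,a^{\mathsf T}.$$

By (E1), both $\langle b,u\rangle$ and $\|b\|^2-\operatorname{Tr}(N^{\mathsf T}MN)/\gamma$ are negligible. Also, $Za$ differs from $Ha^{\mathsf T}a+\widetilde Wa$ by a matrix of norm at most $C_0\rho$. Up to a negligible quantity, $\Xi+\langle e,Za\rangle+\langle e',Za'\rangle$ therefore equals

$$-\frac{\operatorname{Tr}(N^{\mathsf T}MN)+\operatorname{Tr}(N'^{\mathsf T}MN')}{2\gamma}+\sum_i\zeta_i+\Omega+\Omega', \tag{10}$$

where

$$\zeta_i=h_i^{\mathsf T}a^{\mathsf T}a'h_i'+u_i\cdot h_i'+u_i'\cdot h_i,\qquad \Omega=\langle f,H\rangle+\langle e,\widetilde Wa\rangle,$$

$$f=e\,a^{\mathsf T}a+u'(a^{\mathsf T}a-I)+(X'N_0'/\sqrt d-b)\,a'^{\mathsf T}a,$$

and $\Omega'$ is defined symmetrically. The moment bounds give $\|f\|_*\le C_0\eta\rho$.

The matrices $e$ and $f$ depend on $Z$ only through its restriction to the orthogonal complement of $a$. This restriction involves neither $H$ nor $\widetilde Wa$. So (5) gives, for $q\ge1$,

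$$\big(\mathbb E\,e^{q\Omega}\big)^{1/q}\le e^{C_0q\eta^2\rho^2}, \tag{11}$$

and likewise for $\Omega'$.

The $\zeta_i$ are independent and centered, and the three terms of each are uncorrelated. Lemma III.5(iii) gives

$$\sum_i\mathbb E\zeta_i^2\le\sqrt\tau\big(\operatorname{Tr}N^{\mathsf T}\Gamma^{-1}N+\operatorname{Tr}N'^{\mathsf T}\Gamma^{-1}N'\big)+\tau d\|a^{\mathsf T}a'\|^2+C_0\eta\rho^2.$$

When $\mathbf 1_6=1$, we have $\sum_i|\zeta_i|^3\le C_0\rho^3/\sqrt d\le C_0\eta\rho^2$. The inequality $e^z\le(1+z+z^2/2)e^{|z|^3/6}$, applied to each factor, yields

$$\Big(\mathbb E\big[\mathbf 1_6\,e^{(1+\delta)\sum_i\zeta_i}\big]\Big)^{1/(1+\delta)}\le\exp\Big(\frac{1+\delta}2\sum_i\mathbb E\zeta_i^2+C_0\eta\rho^2\Big). \tag{12}$$

**Step 4: integration.** Apply Hölder's inequality to (10), with exponents $1+\delta,q,q$, and use (11) and (12). Since $\Gamma^{-1}=I+M/\gamma$ and $(1+\delta)\sqrt\tau<1$, the terms containing $M$ have a nonpositive sum. Using also $K_0\rho\le\eta\rho^2+K_0^2/\eta$, the conditional integral in (6) over $\mathcal E$ is at most

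$$C_1\,\mathcal D(Y^\circ)\exp\Big(\Big(\frac{(1+\delta)\sqrt\tau}2+C_2\eta\Big)\rho^2\Big).$$

Here $C_1$ does not depend on $n$, and $C_2$ depends only on the model and $\delta$.

Under $\mathbb Q$, given $U$ with $\|U^{\mathsf T}U\|_{\rm op}\le1+\eta$, the triple $(G,G',\sqrt d\,a^{\mathsf T}a')$ is a centered Gaussian vector of fixed dimension. Its covariance is at most $(1+\eta)I$, its squared norm is $\rho^2$, and it is independent of $Y^\circ$. For small $\eta$, the last display has bounded expectation by (7).

Thus $\mathcal L$ is tight under the full model. In the original scaling,

$$P_{\mu,t_1}\triangleleft P_{\mu_R,t_1}. \tag{13}$$

### E. Reversing the contiguity

We return to model (1). The map $Y\mapsto\sqrt{t/t_1}\,Y+\sqrt{1-t/t_1}\,W'$, with fresh noise $W'$, sends level $t_1$ to level $t$. So (13) also holds at level $t$.

For the converse, let $E_n$ be events with $P_{\mu_R,t}(E_n)\ge2\epsilon$ along a subsequence. Let $k(y)$ be the probability that the image of $y$ under this map, followed by a uniform rotation of the features, lies in $E_n$. The set $\mathcal S=\{k\ge\epsilon\}$ is rotation invariant. It has $P_{\mu_R,t_1}$-probability at least $\epsilon$, also conditionally on $O$.

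A finite mixture of nondegenerate Gaussians satisfies a Poincaré inequality. Indeed, each component does, and for two components with densities $p_j,p_l$,

$$|\mathbb E_jf-\mathbb E_lf|^2\int\min(p_j,p_l)\le2(\operatorname{Var}_jf+\operatorname{Var}_lf).$$

By tensorization, the law of $Y$ given $O$ has a bounded Poincaré constant. Applied to the distance from $\mathcal S$, this gives

$$P_{\mu_R,t_1}\{\operatorname{dist}(Y,\mathcal S)>z\}\le C_0/(\epsilon z^2).$$

By (13), there is a fixed $z$ with $P_{\mu,t_1}\{\operatorname{dist}(Y,\mathcal S)\le z\}\ge\frac12$ for large $n$.

The Cauchy–Schwarz inequality for Gaussian shifts gives $k(y_0)^2\le k(y)\exp\big(t\|y-y_0\|^2/(t_1-t)\big)$. Hence

$$P_{\mu,t}(E_n)\ge\tfrac12\epsilon^2e^{-tz^2/(t_1-t)}$$

along the subsequence. This proves Theorem II.1(a). ∎

### F. Different reductions are singular

By adding noise, we pass to a slightly lower level at which the resolvable subspaces are $R(t-)$ and $R'(t-)$, and both maximizers $Q,Q'$ are unique. Absorb this level into the laws. For $x\sim\mu$ and $x'\sim\nu$, let $u=Q^{1/2}x$ and $u'=Q'^{1/2}x'$, viewed in the ranges of $Q$ and $Q'$.

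Suppose first that $u$ does not have the law of $Ju'$ for any linear map $J$ with $\|J\|_{\rm op}\le1$. Then the families

$$\{\operatorname{Law}(Ju+g):J\text{ orthogonal}\},\qquad\{\operatorname{Law}(Ju'+g):\|J\|_{\rm op}\le1\}$$

are weakly compact and, by Gaussian deconvolution, disjoint. They are thus at positive distance in the bounded-Lipschitz metric.

Compute the subspace $\mathcal B$ of Lemma III.3(b), designed for $\mu$, and project the unused rows on an orthonormal basis of it. Given $V$ and $\mathcal B$, these projections are independent and identically distributed. Under $\mu$, their law is arbitrarily close to the first family when $\eta$ is small. Under $\nu$, it is arbitrarily close to the second, by Lemma III.3(a). Their empirical law gives a test with vanishing errors. The same argument applies with $\mu$ and $\nu$ exchanged.

In the remaining case, each of $u,u'$ is in law a contraction of the other. Then $\mathbb E\|u\|^2=\mathbb E\|u'\|^2$. Both second moment matrices are nonsingular, so the contractions are isometries. By (3),

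$$\mathbb E\big[\mathbb E(u|u+g)\,\mathbb E(u|u+g)^{\mathsf T}\big]=\gamma Q^2(I-Q)^{-1}.$$

The law of $u$ therefore determines $Q$, and hence the law of $x_\parallel=Q^{-1/2}u$. So the two reductions are isometric. This proves Theorem II.1(b). ∎

## IV. Conclusion

For fixed spikes in standard Gaussian noise, with uniform orientation and outside finitely many signal levels, the reduction of an SMM is exactly what reliable tests can identify. Outliers give only a lower bound on it. A visible spike carries information about the individual observations, and this lowers the thresholds of the weaker directions. For almost all positively correlated configurations, the later thresholds disappear. For two symmetric spikes, a true resolution limit remains, at $\lambda_2^2(1+2m^2)=\gamma$.

We have not treated the dichotomy at critical levels, a growing number of spikes, or diverging strengths, and we make no claim that the tests are efficient. Contiguity also allows tests that do better than chance. Their optimal power would follow from the limiting law of $\mathcal L$, which we have not determined.

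## Appendix A: Concentration Bounds

**Lemma A.1.** *In Proposition III.1, let the side observation be a single vector $\omega=\sqrt s\,\xi+g$, where $\xi=Vu$ or $\xi=\varphi(X)$. For every $\eta>0$, $\Phi/n$ is within $\eta$ of its limit w.o.p.*

*Proof.* The function $\Phi(y,\omega)$ is convex. The signal matrix has rank at most $r$, so $\Phi\le\frac12(r\|y\|_{\rm op}^2+\|\omega\|^2)$. Jensen's inequality gives $\Phi\ge-C_0(n+\sqrt n\|\omega\|)$. A convex function bounded on a ball is Lipschitz on the ball of half the radius. So $\Phi$ is $O(\sqrt n)$-Lipschitz on $\{\|y\|_{\rm op}+\|\omega\|\le C_0\sqrt n\}$, a set that contains the data w.o.p.

Fix $\delta>0$. By the theorems of Sanov and Cramér, w.o.p. the empirical law of $(x_i,\varphi(x_i))$ is within $\delta$ of its limit in the quadratic Wasserstein distance, and $\|V^{\mathsf T}V/d-I\|\le\delta$. Given such $(X,V)$, Gaussian concentration for a Lipschitz extension of $\Phi$ puts $\Phi$ within $\delta n$ of its conditional median w.o.p.

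Now $\Phi$ is invariant under permutations of samples and rotations of features. Any two such pairs $(X,V)$ can be aligned by these operations so that their signals differ by $O(\delta\sqrt n)$. Their conditional medians thus differ by $O(\delta n)$. The bounds on $\Phi$ give uniform integrability of $\Phi/n$, so Proposition III.1 identifies the common value. ∎

**Proof of Lemma III.3(a).** Let $e$ be conditionally independent of $(X,V)$ given $Y$, with $\|e\|\le C_0\sqrt n$. Let $\Phi_s$ and $\Phi_0$ be the log-likelihood ratios with and without $\omega$. The conditional density of $\omega$ given $(Y,e)$ is $\mathsf n(\omega)\exp(\Phi_s-\Phi_0)$. Compare it with $\mathsf n(\omega-\sqrt s\,e)$. By Markov's inequality, for every $\epsilon>0$, w.o.p.

$$s\langle e,\xi\rangle-\tfrac s2\|e\|^2+\sqrt s\,\langle e,g\rangle\le\Phi_s-\Phi_0+\epsilon n.$$

Also $|\langle e,g\rangle|\le\epsilon n$ w.o.p.

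Apply Lemma A.1, and take first $s$ and then $\epsilon$ small. Up to an arbitrarily small error, $(2\langle e,\xi\rangle-\|e\|^2)/n$ is at most twice the right derivative of the limit at $s=0$. Since the maximizer is unique, this bound is $\gamma u^{\mathsf T}Qu$ for $\xi=Vu$, and $\mathbb E[\mathbb E(\varphi(x)|T_Q)^2]$ for $\xi=\varphi(X)$.

Over a subspace, the maximum of $2\langle e,\xi\rangle-\|e\|^2$ is the squared norm of the projection of $\xi$. Finite nets in $e$ and $u$ finish the proof. ∎

**Proof of Lemma III.3(b).** We use a pathwise form of Duncan's identity, as in [20]. Let $S=XV^{\mathsf T}/\sqrt d$. With an independent Brownian bridge, extend $Y=Y_1$ to a path $Y_v=vS+W_v$, $0\le v\le1$, where $W_v$ is a Brownian motion. Let $\hat S_v=\mathbb E[S|Y_v]$, and let $\Phi(v)$ be the log-likelihood ratio at time $v$. By Itô's formula, $j_v=\langle Y_v,S\rangle-\frac v2\|S\|^2-\Phi(v)$ satisfies

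$$dj_v=\langle S-\hat S_v,dW_v\rangle+\tfrac12\|S-\hat S_v\|^2dv.$$

Put $\mathcal I=\int_{1-\epsilon}^1\|S-\hat S_v\|^2dv$. For any $\lambda\in(0,1)$, the exponential supermartingale inequality shows that the stochastic integral over $[1-\epsilon,1]$ is at least $-\lambda\mathcal I/2-\lambda n$ w.o.p. Hence

$$(1-\lambda)\,\mathcal I/2\le j_1-j_{1-\epsilon}+\lambda n.$$

By Lemma A.1, $j_v/n$ concentrates at $\frac v2\operatorname{Tr}\Sigma-f(v,0,0)$. The derivative of $f(\cdot,0,0)$ at $1$ is $\frac12\operatorname{Tr}MQ$. Given $\eta'>0$, take first $\epsilon$ and then $\lambda$ small. The estimator $\bar S=\epsilon^{-1}\int_{1-\epsilon}^1\hat S_v\,dv$ then satisfies w.o.p.

$$\|S-\bar S\|^2\le\|S\|^2-n\operatorname{Tr}MQ+\eta'n. \tag{14}$$

At fixed $\epsilon$ and $\lambda$, the limits used here are continuous in $\gamma$. So (14) persists, with $2\eta'$, if $\bar S$ is computed from $\lceil(1-\delta)n\rceil$ rows and set to zero on the others, for small $\delta$.

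Let $P_l$ and $P_r$ project on the top $k$ left and right singular vectors of $\bar S$. Since $S$ has rank at most $r$,

$$\|S-\bar S\|^2=\|S\|^2-\|P_lSP_r\|^2+\|\bar S-P_lSP_r\|^2+O(n/\sqrt k).$$

Here $\|P_lSP_r\|^2=n\operatorname{Tr}M_kQ_k$, with $M_k=X^{\mathsf T}P_lX/n$ and $Q_k=V^{\mathsf T}P_rV/d$. By part (a), w.o.p. $M_k\preceq M+\eta'I$ and $Q_k\preceq Q+\eta'I$.

The matrices $M$ and $Q$ have the same range. So $0\preceq\tilde M\preceq M$, $0\preceq\tilde Q\preceq Q$ and $\operatorname{Tr}\tilde M\tilde Q\ge\operatorname{Tr}MQ$ force $\tilde M=M$ and $\tilde Q=Q$. By compactness and (14), the quantities $\|M_k-M\|$, $\|Q_k-Q\|$ and $\|\bar S-P_lSP_r\|^2/n$ are arbitrarily small for large $k$ and small $\eta'$.

Thus $\bar S$ is close to $(P_lX_\parallel)(P_rV_\parallel)^{\mathsf T}/\sqrt d$. This matrix has rank $r_1$ and nonzero singular values of order $\sqrt n$. By Wedin's perturbation theorem, the top $r_1$ singular subspaces of $\bar S$ have the required property.

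Deleting a bounded number of features changes none of the limits in this appendix. ∎

## Appendix B: Computation of Limits

We prove Lemma III.5. It suffices to obtain errors below any prescribed constant, with $C_0$ independent of that constant, and then use a diagonal argument. We argue under $\widetilde{\mathbb Q}$, where each of $(X,V^\circ,Y^\circ)$ and $(X',V'^\circ,Y^\circ)$ follows the reduced model, and transfer the conclusions by Lemma III.4.

**Step 1: an array that imitates $T_Q$.** Split the rows into a large fixed number of equal blocks. For block $j$, compute the subspace $\mathcal B$ of Lemma III.3(b) from the other rows of $Y^\circ$, and let $E_j$ be an orthonormal basis of it. W.o.p. there is a matrix $J_j$ in a fixed finite net of the orthogonal group such that $J_jE_j^{\mathsf T}V^\circ/\sqrt d$ is close to $Q^{1/2}$. Choose the best such $J_j$, and set $T_i=J_jE_j^{\mathsf T}y_i^\circ$ for $i$ in the block.

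Given $V^\circ$ and $E_j$, the pairs $(x_i,T_i)$ in the block are independent. Their common law is close in total variation to that of $(x,T_Q)$. By Hoeffding's inequality, the empirical average of any fixed bounded function of $(x_i,T_i)$ is w.o.p. as close as we wish to its mean under that law.

The array $T$ belongs to a list of bounded length computed from $Y^\circ$ and the independent randomness. Construct $T'$ from $V'^\circ$ in the same way.

**Step 2: orthogonality.** Let $\varphi$ be bounded, and put $\bar\varphi(\cdot)=\mathbb E[\varphi(x)|T_Q=\cdot\,]$. Let $e$ be a vector with bounded entries, taken from a list of bounded length that is conditionally independent of $(X,V^\circ)$ given $Y^\circ$. Let $\mathcal W$ be the span of this list and of all candidates for $\bar\varphi(T)$. Then

$$\|P_{\mathcal W}\varphi(X)-\bar\varphi(T)\|^2=\|P_{\mathcal W}\varphi(X)\|^2-2\langle\varphi(X),\bar\varphi(T)\rangle+\|\bar\varphi(T)\|^2.$$

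By Lemma III.3(a) and Step 1, this is w.o.p. an arbitrarily small multiple of $n$. The same is therefore true of

$$|\langle\varphi(X)-\bar\varphi(T),e\rangle|. \tag{15}$$

**Step 3: parts (ii) and (iii).** Fix a large $z$. Put $x^z=x\mathbf 1\{\|x\|\le z\}$ and $c^z(x)=c(x)\mathbf 1\{\|x\|\le z\}$. Define $\bar x_i=\mathbb E[x^z|T_Q=T_i]$, and define $\bar x_i'$ from $T_i'$.

Step 1 and Jensen's inequality bound the empirical sixth moment of $\bar X$ by $\mathbb E\|x\|^6+1$. Under $\mathbb P$, each of $X$ and $X'$ has independent rows drawn from the prior. By Hölder's inequality, replacing $x,c$ by $x^z,c^z$ changes the averages in (ii) and (iii) by an amount that tends to zero as $z\to\infty$. Part (ii) now follows from Step 1.

Each entry of $(x_i^z-\bar x_i)(x_i^z-\bar x_i)^{\mathsf T}$ is a finite sum of products $\varphi(x_i)\chi(T_i)$ of bounded functions. Apply (15) to the first sample, and then to the second. In the averages of (iii), this replaces that matrix by $\operatorname{Cov}(x^z|T_Q=T_i)$. It replaces $c^z(x_i)$ and $c^z(x_i')$ by their conditional means at $T_i$ and $T_i'$. These functions converge in $L^2$ to $C_\parallel$ and $C_\perp$ as $z\to\infty$.

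For symmetric $B_1,B_2$, the singular value decomposition of $N$ gives a form of Haagerup's Cauchy–Schwarz inequality:

$$\operatorname{Tr}(N^{\mathsf T}B_1NB_2)\le\big[\operatorname{Tr}(\Delta_1B_1\Delta_1B_1)\operatorname{Tr}(\Delta_2B_2\Delta_2B_2)\big]^{1/2}.$$

Here $\Delta_1=(NN^{\mathsf T})^{1/2}$ and $\Delta_2=(N^{\mathsf T}N)^{1/2}$ both have norm $\|N\|$.

For the first average in (iii), apply this to $\Gamma^{-1/2}N$, with the conditional covariance conjugated by $\Gamma^{1/2}$. For the second, apply it to $\Delta$. The Cauchy–Schwarz inequality in $i$ then leaves averages over $T$ alone and over $T'$ alone. Step 1 and (4) give (iii).

**Step 4: part (i).** Let $\mathcal A^\circ$ be the sample-side subspace of Lemma III.3(b), computed from $Y^\circ$. Let $\mathcal A$ be the one computed from the restriction of $Y$ to the orthogonal complement of $U$, and put $P=P_{\mathcal A}$. Under $\mathbb P$, that restriction is exactly a reduced model with $d-r_2$ features.

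Each of $e=P_{\mathcal A^\circ}X$, $e=PX$ and $e=\bar X$ therefore satisfies

$$2\langle X,e\rangle-\|e\|^2\ge n(\operatorname{Tr}M-\eta)$$

with $\mathbb P$-probability tending to one, where $\eta$ is as small as we wish.

Under $\widetilde{\mathbb Q}$, the restriction of $Z$ to the orthogonal complement of $a$ does not involve $H$. So $\mathcal A$ is conditionally independent of $(X,V^\circ)$ given $Y^\circ$. Let $\mathcal W$ be the span of $\mathcal A^\circ$, $\mathcal A$ and the columns of all candidates for $\bar X$. Lemmas III.3(a) and III.4 give $\|P_{\mathcal W}X\|^2\le n(\operatorname{Tr}M+\eta)$.

All three choices of $e$ are thus within $\sqrt{2\eta n}$ of $P_{\mathcal W}X$. Since $M\succ0$, the $r_1$-dimensional spaces $\mathcal A$ and $\operatorname{span}\bar X$ are both close to $\mathcal A^\circ$. By symmetry, so are the range of $P'$ and $\operatorname{span}\bar X'$. This proves (i). ∎

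## Appendix C: Consequences for the Spiked Mixture Model

### A. Proof of Theorem II.2

(a) Let $R=R(t)$. Spikes with $P_Rw_k=0$ are replaced by zero. Fix a unit vector $v\in R$, and consider the indices with $P_Rw_k=s_kv$ and $s_k\ne0$. On this line, the identity $\mathbb E[x_\perp|x_\parallel]=0$ reads

$$\sum_k\frac{\pi_k\,y}{s_k|s_k|}\,e^{-y^2/(2s_k^2)}\,(I-P_R)w_k=0\qquad\text{for all }y\in\mathbb R.$$

Gaussian functions with distinct variances are linearly independent. So $\sum\pi_k\operatorname{sign}(s_k)(I-P_R)w_k=0$ within each group of equal $|s_k|$. The centroid of the signed spikes of the group is therefore $|s_k|v$, which is their common projection.

(b) Since $\mathbb E\,x_\parallel x_\perp^{\mathsf T}=0$, the subspace $R$ is invariant under $\Sigma$. If the eigenspace of $\lambda$ is not contained in $R$, it contains a unit vector $v\perp R$. Taking $\Delta=vv^{\mathsf T}$ in (3) gives

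$$t^2\Big(\lambda^2+\operatorname{Var}\mathbb E\big[(v\cdot x)^2\mid T_{tQ(t)}\big]\Big)\le\gamma. \tag{16}$$

This proves the first claim.

Now let $\lambda<\lambda_1(\mathbf L)$ and $t_*=\sqrt\gamma/\lambda$. For $t$ slightly below $t_*$, the subspace $R(t)$ is constant and nonzero. Suppose that a vector $v$ as above exists. On $\{x_\parallel\ne0\}$ we have $\|x_\perp\|\le C_0\|x_\parallel\|$, and $x_\parallel$ takes arbitrarily small nonzero values. Hence $\mathbb E[(v\cdot x)^2|x_\parallel]$ is not the constant $\lambda$. By deconvolution, the variance in (16) is positive. It is also nondecreasing in $t$, so (16) fails as $t\uparrow t_*$.

(c) The vector $v=\sum_ke_k\sqrt{\pi_k}\,w_k$ is a top eigenvector of $\Sigma$, so $v\in R$ by (b). Moreover,

$$v\cdot P_Rw_k=v\cdot w_k=\lambda_1(\mathbf L)\,e_k/\sqrt{\pi_k}.$$

No spike is therefore deleted, and every group is a singleton. By (a), all $w_k$ lie in $R$.

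For positive correlations, the Perron–Frobenius theorem makes $e$ positive and analytic in the parameters, on a connected domain. As all correlations tend to one, $e_k^2/\pi_k$ becomes proportional to $\beta_k$. So no difference $e_k^2/\pi_k-e_l^2/\pi_l$ vanishes identically, and each vanishes only on a null set. ∎

### B. Proof of Theorem II.3

Here $x=\alpha(\sqrt{\lambda_1},\epsilon\sqrt{\lambda_2})$, with a uniform sign $\epsilon$. The law of $x$ is invariant under coordinate reflections, so the largest maximizer is diagonal. Let $Q=\operatorname{diag}(q_1,q_2)$ and $s_j=\lambda_jq_j$. The coordinates $T_1,T_2$ of $T_Q$ are each Gaussian, which gives

$$\mathcal F_1(Q)=\phi_1(s_1)+\phi_2(s_2)+I(T_1;T_2),$$

$$\phi_j(s)=\frac{s-\log(1+s)}2+\frac\gamma2\Big(\frac s{\lambda_j}+\log\Big(1-\frac s{\lambda_j}\Big)\Big),$$

where $I$ denotes mutual information. Since

$$\phi_1'(s)=\frac s2\Big(\frac1{1+s}-\frac\gamma{\lambda_1(\lambda_1-s)}\Big),$$

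the unique maximizer of $\phi_1$ is $s_*=m/(1-m)$, and

$$\phi_1'(s)\le-\frac s2\Big(\frac s{1+s}-m\Big)\qquad\text{for }s\ge s_*. \tag{17}$$

*Above the resolution limit.* Suppose $\lambda_2^2(1+2m^2)>\gamma$. Then $\lambda_1^2>\gamma$, so $R(1)$ contains the first axis. If the largest maximizer had $q_2=0$, it would have $s_1=s_*$. Then $C_\perp=\lambda_2\mathbb E[\alpha^2|T_1]$ would have the law of $\lambda_2(1-m+mg^2)$, with $g\sim\mathcal N(0,1)$. Its second moment is $\lambda_2^2(1+2m^2)>\gamma$, contradicting (3). So $R(1)=\mathbb R^2$.

*Below the resolution limit.* Suppose $\lambda_2^2(1+2m^2)\le\gamma$ and $s_2>0$. Set

$$y=\frac{s_1}{1+s_1+s_2},\qquad \sigma=ys_2,\qquad \kappa(s)=\int_0^s\frac{v^2\,dv}{2(1+v)}=\frac{s^2}4-\frac{s-\log(1+s)}2.$$

We have $I(T_1;T_2)=I(T_1;T_2|\epsilon)-I(\epsilon;T_2|T_1)$, and the first term equals $\frac12\log(1+\sigma)$. Given $T_1$, the second is the information of a binary Gaussian channel with signal-to-noise ratio $\sigma g^2$, where $g=T_1/\sqrt{1+s_1}$.

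At ratio $v$, that information is at least $v/2-v^2/4$. This follows from the Hessian identity, because the posterior variance of a sign is at most one. Hence

$$I(T_1;T_2)\le\tfrac12\log(1+\sigma)-\tfrac12\sigma+\tfrac34\sigma^2=\tfrac12\sigma^2+\kappa(\sigma).$$

Next, $q+\log(1-q)\le-q^2/2$ gives $\phi_2(s_2)\le-\kappa(s_2)-m^2s_2^2/2$. Therefore

$$\mathcal F_1(Q)-\phi_1(s_*)\le\tfrac12(y^2-m^2)s_2^2-\big[\kappa(s_2)-\kappa(ys_2)\big]-\big[\phi_1(s_*)-\phi_1(s_1)\big]. \tag{18}$$

If $y\le m$, the right side is negative. Otherwise, put $\delta=y-m\in(0,y]$. Integrating (17) from $y/(1-y)=s_1/(1+s_2)$ to $s_1$ gives the first of the bounds

$$\phi_1(s_*)-\phi_1(s_1)\ge\frac{\delta y^2s_2(1+s_2)}{4(1-y)^2},\qquad \kappa(s_2)-\kappa(ys_2)\ge\frac{(1-y^3)s_2^3}{6(1+s_2)}.$$

By the arithmetic–geometric mean inequality, their sum is at least

$$ys_2^2\sqrt{\frac{\delta(1+y+y^2)}{6(1-y)}}>ys_2^2\sqrt{\delta y}\ge\delta ys_2^2\ge\tfrac12(y^2-m^2)s_2^2.$$

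The strict inequality is $7y^2-5y+1>0$. So (18) is negative in this case too, and the largest maximizer has $(s_1,s_2)=(s_*,0)$. The subspace $R(1)$ is the first axis if $\lambda_1^2>\gamma$, and zero otherwise.

The strict inequalities in the theorem persist for $t$ near $1$, so $t=1$ is not critical. In the three cases, the reduction is respectively pure noise, $\mathcal N(0,\lambda_1)$, and the non-Gaussian law $\mu$. Every reduction of a Gaussian law is Gaussian. Theorem II.1 completes the proof. ∎
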